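# Locating One Block Costs as Much as Recovering the Signal: The Entry Complexity of Structured Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for block-sparse phase retrieval typically locate the nonzero blocks first and estimate the signal afterwards. This paper asks whether the first task is any cheaper than the whole, when cost is the number of entries of the Gaussian sensing matrix that are read. For signals of length $n$ with $k$ nonzero blocks of length $B$, it is not. Up to logarithmic factors, $nkB$ entries are needed to beat a blind guess, either at naming one nonzero block or at correlating with the signal. The bound holds for noiseless data and for adaptive algorithms with unlimited computing power. If the signs of the measurements are available, about $n$ entries suffice to name a block. More generally, for every family of admissible supports, locating one block and recovering the signal both cost $\kappa B^2$ up to logarithmic factors, where $\kappa$ is a simple combinatorial parameter of the family. A subsampled reweighted amplitude flow attains this cost in running time.

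## I. Introduction

Compressive phase retrieval seeks a sparse vector from the magnitudes of linear measurements. With Gaussian sensing vectors, the standard solvers estimate the support from marginal statistics, compute a spectral estimate on it, and refine that estimate iteratively [1]–[4]. For $k$ nonzero blocks of length $B$, Block CoPRAM [3] and the compressive reweighted amplitude flow (CRAF) of Zhang, Wang, Giannakis, and Chen [1] use $m=O(k^2B\log n)$ measurements. Later work has refined the initialization and the guarantees [5]–[7].

These solvers read the entire $m\times n$ sensing matrix, so their cost is at least of order $nk^2B\log n$. Much faster decoders exist for specially designed sensing vectors [8]. Yet the block marginal used by CRAF involves only the columns of one block, and its spectral step involves only the selected blocks. This suggests that the blocks could be found by inspecting a small, adaptively chosen part of a Gaussian matrix. *How much of the matrix must be read to find even one nonzero block, and which kinds of structure reduce that amount?*

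Existing lower bounds do not settle this. Mondelli and Montanari [9] determined how many complete rows are needed for weak recovery of an unstructured signal. Adaptive query bounds for leading eigenvectors appear in [10]–[12]. They concern accurate estimation and are proved one coordinate at a time, so they do not exclude cheaply finding a small part of the signal.

The main result of this paper is an adaptive lower bound that does exclude it. Below $nkB$ entries, up to logarithmic factors, no algorithm does appreciably better than guessing. The obstruction comes from the missing signs: with signs, one block can be found at a cost smaller by a factor $kB$. The bound extends to every structured sparsity model in the sense of [13], and a matching algorithm is given for every such model. For ordinary block sparsity, that algorithm improves the running time of [1], [3] by a factor $k$ and keeps their sample complexity, both up to logarithmic factors.

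Several ideas are borrowed. The query model is that of learning with limited attribute observation [14]. That queries rarely land in a hidden set before it is detected was used for planted cliques in [15], and growing a seed found in a subsample was used in [16]. The algorithm also uses the paired comparisons of [17] and thresholded power steps of the kind found in [5], [18]. The lower bound relies on the spectral gap criterion of [19]. Its main new step is to control the posterior of the signal after arbitrary adaptive reading, including fully read rows, which impose exact constraints.

Section II formulates the problem, and Section III states the results. Proofs are given in Section IV, and Section V concludes.

Regarding notation, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a set $R$ of coordinates, $I_R$ is the coordinate projection and $v_R=I_Rv$. The norm $\|X\|_{\rm se}$ is the least $c$ with $\mathbb Ee^{|X|/c}\le2$. A dyadic number is one of $1,2,4,\dots$. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the target accuracy.

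## II. Phase Retrieval with Entry Queries

Let $x\in\mathbb R^n$ consist of $N\ge10$ blocks $x_b$ of length $B$. A block is *active* if it is nonzero. The data are
$$\psi_i=|\langle a_i,x\rangle|,\qquad 1\le i\le m,$$
where the rows $a_i$ of $A$ are independent $\mathcal N(0,I_n)$ vectors. Error is measured by ${\rm dist}(z,x)=\min_\pm\|z\pm x\|$.

An algorithm receives all of $\psi$ exactly and for free. It then reads entries of $A$ one at a time. Each choice may depend on $\psi$, on earlier answers, and on private randomness.

A *model* $\mathcal M$ is a family of subsets of $[N]$ that covers $[N]$ and whose largest member has size $k$. A signal obeys the model if its active blocks lie in one member.

**Definition 1.** For $1\le t\le k$, let $N_t$ be the least size of a set $U_t\subseteq[N]$ such that every member of $\mathcal M$ has fewer than $t$ blocks outside $U_t$. The *spread* of the model is
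$$\kappa=\max_{1\le t\le k}\,tN_t.$$

Since $N_1=N$ and $N_t\ge k-t+1$, one has $\max\{N,k^2/4\}\le\kappa\le kN$. Three examples follow.

- If all $k$-subsets are allowed, then $N_t=N-t+1$ and $\kappa B^2\asymp nkB$.
- If the blocks must form one contiguous run, there are at most $N$ supports. Still, $\lfloor N/k\rfloor$ of them are disjoint, so $N_t\ge\lfloor N/k\rfloor(k-t+1)$ and again $\kappa B^2\asymp nkB$.
- If $k'$ blocks are chosen from a zone of size $N'$, and $k''$ from a disjoint zone of size $N''$, then $\kappa\asymp k'N'+k''N''$.

## III. Entry Complexity

### A. The cost of locating one block

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $S\subseteq[n]$ be a random set of size $s$ with $\mathbb P(j\in S)\le p$ for every $j$. Given $S$, let $x$ be uniform on the unit sphere of $\mathbb R^S$. Suppose that an algorithm reads at most*
$$\frac{s^2}{p\,\log^C(mn)}$$
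*entries, and returns an index $\hat\jmath$ and a unit vector $\hat z$. Then*
$$\mathbb P(\hat\jmath\in S)\le p+0.01,\qquad \mathbb P\Big(\langle\hat z,x\rangle^2>\frac{Cp\log(mn)}{s}\Big)\le0.1.$$

For $k$ uniformly chosen blocks, $s=kB$ and $p=s/n$. The budget is then $nkB/\log^C(mn)$, and the squared correlation stays below $C\log(mn)/n$. A blind guess already achieves $1/n$ on average. The number of available measurements enters only through the logarithm.

**Corollary 1.** *For every model there is a distribution on unit signals obeying it such that, after reading at most $\kappa B^2/\log^C(mn)$ entries, no algorithm names an active block with probability above $0.15$. The same holds for returning $z$ with ${\rm dist}(z,x)\le1/2$.*

*Proof.* Let $t$ attain $\kappa$. For any probability vector on $[N]$, fewer than $N_t$ blocks have mass above $1/N_t$. Some member of $\mathcal M$ thus has $t$ blocks outside this set, and their total mass is at most $t/N_t$. By the minimax theorem, there is a random $t$-subset of a member that contains each block with probability at most $t/N_t$.

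If $t\ge10$, keep $\lfloor t/10\rfloor$ of its blocks at random. If $t<10$, use one uniformly random block instead. In both cases Theorem 1 applies with $p\le1/10$ and $s^2/p\ge\kappa B^2/20$. Hence a block is named correctly with probability at most $0.11$.

If ${\rm dist}(z,x)\le1/2$, an index drawn with probability proportional to $z_j^2$ lies in the support with probability at least $3/4$. Since $0.11/0.75<0.15$, the second claim follows. ∎

### B. Subsampled reweighted amplitude flow

Let $K=\lfloor\log_2k\rfloor+1$. For dyadic $t\le k$, define the *level*
$$V_t=U_t\setminus\bigcup_{t<t'\le k,\ t'\text{ dyadic}}U_{t'}.$$
The levels depend only on the model and partition $[N]$. Level $V_t$ has at most $\kappa/t$ blocks, of which fewer than $2t$ are active. Let $\mathcal H$ keep the $2t$ blocks of largest norm in each $V_t$ and set the others to zero.

Fix a large constant $C_1$ and a small constant $c_0$. Put
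$$m(\epsilon)=\lceil C_1(B+\log(n/\varepsilon))/\epsilon^2\rceil,\qquad \epsilon_t=c_0/\sqrt{tK^3}.$$
As in CRAF, the initialization gives each sample a positive or a negative weight. Row $i$ is paired with a fresh row $i'$ that is never read, and
$$Y(\epsilon)=\frac{\pi}{2m(\epsilon)}\sum_i{\rm sgn}(\psi_i-\psi_{i'})\,a_ia_i^\top$$
is a sum over $m(\epsilon)$ fresh pairs. This matrix is never formed; only the required products are computed.

The refinement uses the gradient summands $\phi_i(z)a_i$ of [1], with the default parameters given there:
$$\phi_i(z)=\max\Big\{0.1,\frac{|a_i^\top z|}{|a_i^\top z|+0.6\psi_i}\Big\}\big(a_i^\top z-\psi_i\,{\rm sgn}(a_i^\top z)\big).$$

**Algorithm 1 (Subsampled CRAF).**

1. For each dyadic $d\le k$, put $e=1/(dK^2)$ and $W=\bigcup_{t\ge d}V_t$. For $j=1,2,4,\dots,d$, draw a uniform subset $\mathcal C\subseteq W$ of size $\min\{|W|,\lceil C_1j|W|\log n/d\rceil\}$ and proceed as follows.
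   - If $j=1$, take $Y=Y(e/20)$. Run $\lceil C_1\log n\rceil$ power iterations from a Gaussian start on each diagonal block $Y_{bb}$, $b\in\mathcal C$. Let $z$ be the unit output with the largest $\|Y_{bb}z\|$, padded with zeros.
   - If $j>1$, put $\epsilon=e\sqrt j/10$ and compute $(Y(\epsilon)z)_b$ for $b\in\mathcal C$. Keep the blocks of norm at least $3\epsilon$, and normalize to obtain the new $z$. If none is kept, abandon this $d$.
2. Among the final vectors for the different $d$, select the one maximizing $z^\top Y(1/(8K^2))z$.
3. Compute $v_b=(Y(\epsilon_t)z)_b$ for all $t$ and $b\in V_t$. Set $z^0=\hat r\,\mathcal H(v)/\|\mathcal H(v)\|$, where $\hat r^2$ is the average of $m(c_0)$ fresh values $\psi_i^2$.
4. Repeat $z^{\ell+1}=\mathcal H(z^\ell-g^\ell)$ for $O(\log(1/\varepsilon))$ rounds. On $V_t$, the vector $g^\ell$ is the average of $\phi_i(z^\ell)a_i$ over $m(\epsilon_t)$ fresh rows.

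**Theorem 2.** *Fix a model, a nonzero signal $x$ obeying it, and $\varepsilon\in(0,1/2]$. Given the levels, Algorithm 1 uses $\tilde O(k^2B)$ measurements. With probability at least $1-1/n$, it performs $\tilde O(\kappa B^2)$ entry reads and arithmetic operations, names an active block, and returns $z$ with ${\rm dist}(z,x)\le\varepsilon\|x\|$.*

Corollary 1 and Theorem 2 determine the cost of both tasks for every model, up to logarithmic factors. The cost depends on how widely the support can range, rather than on the number of admissible supports. No lower bound on the norms of the active blocks is assumed.

### C. Comparison with signed measurements

**Proposition 1.** *Suppose that $y=Ax$ is observed, where $x$ is a $k$-block-sparse unit vector. With probability at least $1-1/n$, an active block can be found from $\tilde O(n)$ entries, and $x$ can be estimated within $1/2$ from $\tilde O(nk+k^2B^2)$ entries.*

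*Proof.* Let $R$ be a set of coordinates. If $\|x_R\|^2\ge e$, then for some dyadic $d$ there are $d$ indices in $R$ with $|x_j|\ge\theta_d:=\sqrt{e/(d\log_22n)}$. For each $d$, sample $\tilde O(|R|/d)$ columns of $R$. Average $y_ia_{ij}$ over $\tilde O(d/e)$ rows to estimate each sampled $x_j$ within $\theta_d/3$. Report the indices whose estimates exceed $\theta_d/2$ in magnitude.

This reads $\tilde O(|R|/e)$ entries. By Bernstein's inequality, with probability at least $1-n^{-3}$ it reports only nonzero coordinates, and it reports at least one if $\|x_R\|^2\ge e$. Taking $R=[n]$ and $e=1$ proves the first claim.

For the second, test every block with $e=1/(16k)$. The missed blocks have total norm at most $1/4$. On the reported blocks, averaging $y_ia_i$ over $\tilde O(kB)$ fresh rows has error at most $1/4$. ∎

For a single block of length $\sqrt n$, constant accuracy therefore costs at most about $n$ entries with signs, and about $n^{3/2}$ without them.

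## IV. Proofs

### A. Proof of Theorem 1

The plan is to show that far fewer than $s^2$ adaptively chosen entries of the support columns look like independent noise. An algorithm that sees only noise cannot steer its queries toward the support.

Put $L=C_L\log(mn)$ and $\eta=L^{-C_\eta}$, with large absolute constants, of which $C_\eta$ is chosen last. Write $X\lesssim Y$ if $X\le L^CY$ for an absolute $C$ independent of $C_\eta$. A quantity $\lesssim\eta^c$, with $c>0$ fixed, can thus be made smaller than any fixed negative power of $L$.

#### 1) The problem on a known support

Until the last step, $x$ is uniform on the unit sphere of $\mathbb R^s$, the matrix $A$ has $s$ columns, and $\eta s\ge1$. Put $r=\lceil\eta s\rceil\le2\eta s$ and $y=Ax$. Consider a deterministic algorithm making at most $r^2$ queries. Let $\mathbb P$ denote this experiment. Under the null law $\mathbb P_0$, the algorithm receives the same $\psi$, but its queries are answered from an independent copy of $A$.

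Strengthen the oracle so that the $r$th query in a row reveals the whole row. Such rows are *complete*, and the others are *open*. The set $H$ of complete rows has size $h\le r$. Queries to known entries are skipped.

At a given time, let $r_i<r$ count the entries of row $i$ that were revealed singly, so that $\sum_ir_i\le r^2$. For $\ell\le r_i$, let $R_{i,\ell}$ hold the first $\ell$ such positions, and put
$$\tilde a_{i,\ell}=(a_i)_{R_{i,\ell}},\qquad u_{i,\ell}=\langle\tilde a_{i,\ell},x\rangle,\qquad \nu_{i,\ell}=1-\|x_{R_{i,\ell}}\|^2,\qquad f_{i,\ell}=\frac{y_i-u_{i,\ell}}{\nu_{i,\ell}}.$$
The index $\ell$ is omitted when $\ell=r_i$.

Let $\mathcal F_t$ be generated by $\psi$ and the first $t$ answers. The queried positions are functions of observed values, so adaptivity contributes no factor to any likelihood. In particular, given $\mathcal F_t$, $x$, and $y$, the entries in an unread set $J$ of an open row $i$ have law
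$$\mathcal N\big(f_ix_J,\ I_J-x_Jx_J^\top/\nu_i\big).\tag{1}$$

Define
$$M=\sum_{i\text{ open}}(\psi_i^2-1)(\tilde a_i\tilde a_i^\top-I_{R_i}).$$
*Abort* the run as soon as one of the following bounds fails:
$$\max_{|\mathcal I|\le r}\Big\|\sum_{i\in\mathcal I}\tilde a_i\tilde a_i^\top\Big\|\le\eta^{1/3}s,\qquad\|M\|\le\eta^{1/3}s.\tag{2}$$
Let $\tau\le r^2$ be the final time, and freeze everything after it. Let $\mathcal G_t$ be the event that the following hold at time $t$.

- **(G1)** All $\psi_i$ and all revealed entries are at most $\sqrt L$ in magnitude, and $\|A_HA_H^\top/s-I\|\le L\sqrt\eta$.
- **(G2)** $\|x\|_\infty\le L^3/\sqrt s$, and $|u_{i,\ell}|\le L^3\sqrt{\ell/s}$ for all $i$ and $\ell\le r_i$.

These events decrease with $t$, and (G1) is $\mathcal F_t$-measurable. On $\mathcal G_t$ one has $\nu_{i,\ell}\ge1/2$ and $|f_{i,\ell}|\lesssim1$. Under (G1), one step changes the matrices in (2) by $\lesssim r$. Hence (2) holds with doubled right sides even at an aborting step.

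**Lemma 1.** *One has $\mathbb P(\mathcal G_\tau^c)\le n^{-10}$ and $\mathbb P_0(\text{abort})\le\eta$.*

*Proof.* Under either law the queried matrix is standard Gaussian. The singular values of all its submatrices with at most $r$ rows lie within $2\sqrt{rL}$ of $\sqrt s$, except with probability $2(m+1)^re^{-rL/2}$. Together with scalar Gaussian tails, this gives (G1) except with probability $n^{-11}$.

Under $\mathbb P$, the bound $\|x\|_\infty^2\le L/s$ fails with probability at most $2se^{-L/2}$. Condition on such an $x$ and on $y$ with $\|y\|_\infty^2\le L$. By (1), as long as $|u_{i,\ell}|\le1$, its next increment is Gaussian with mean at most $4L^{3/2}/s$ in magnitude and variance at most $L/s$. The martingale tail bound gives
$$|u_{i,\ell}|\le L\sqrt{\ell/s}+4L^{3/2}\ell/s<1$$
for all $i,\ell$, except with probability $2mre^{-L/2}$. This proves the first claim.

Now work under $\mathbb P_0$. Fix $\ell<r$, a unit vector $b\in\mathbb R^m$, and $v\in\mathbb R^s$. The process $\sum_ib_i\langle\tilde a_{i,\ell\wedge r_i},v\rangle$ is a martingale with conditionally Gaussian increments. Its total variance is at most $\min\{\|v\|^2,r\|v\|_\infty^2\}$.

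Put $r'=\lceil\sqrt{rs}\rceil$. Every unit $v$ is an $r'$-sparse vector of norm at most one plus a point of the cube $[-1/\sqrt{r'},1/\sqrt{r'}]^s$. Take $1/4$-nets of the $r$-sparse unit vectors $b$ and the $r'$-sparse unit vectors $v$, of sizes at most $(9m)^r$ and $(9s)^{r'}$. Apply the maximal tail inequality to these nets and to the $2^s$ vertices of the cube. Except with probability $n^{-10}$, at all times and for all $\ell$,
$$\max_{|\mathcal I|\le r}\Big\|\sum_{i\in\mathcal I}\tilde a_{i,\ell\wedge r_i}\tilde a_{i,\ell\wedge r_i}^\top\Big\|\le C\Big(r'L+\frac r{r'}(s+rL)\Big)\lesssim\sqrt\eta\,s.\tag{3}$$

Let $\tilde M$ be defined like $M$, but summed over all rows. Revealing the single entry $a=a_{ij}$ adds
$$(\psi_i^2-1)\big[a(\tilde a_ie_j^\top+e_j\tilde a_i^\top)+(a^2-1)e_je_j^\top\big],$$
where $e_j$ is a coordinate vector. Completing a row adds nothing. Thus $\tilde M$ is a martingale; stop it when (G1) or (3) fails. Truncate $a$ and $a^2-1$ to the event $a^2\le L$ and recenter them. On (G1) this changes the sum by at most $Cr^2Le^{-L/4}\le1$.

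The increments now have norm $\lesssim\sqrt r$. Their conditional squares are dominated by $L^C(\tilde a_i\tilde a_i^\top+(r_i+1)e_je_j^\top)$. Each row meets each column once, so the diagonal terms sum to norm $\lesssim r^2$. Group the other terms by the prefix length $\ell$. At most $r^2/\ell$ rows reach that length, so (3) bounds their sum by
$$L^C\sum_{1\le\ell<r}\lceil r/\ell\rceil\sqrt\eta\,s\lesssim\eta s^2.$$
Lemma 4 in the Appendix gives $\|\tilde M\|\lesssim\sqrt\eta\,s$ at all times, except with probability $n^{-10}$. By (3), the complete rows also contribute $\lesssim\sqrt\eta\,s$. Hence (2) never fails, except with probability $3n^{-10}\le1/s\le\eta$. ∎

#### 2) The posterior has no preferred direction

On (G1), let $\bar{\mathbb E}_t$ denote expectation under $\mathbb P$ given $\mathcal F_t$ and $\mathcal G_t$. Set $\bar{\mathbb E}_t=0$ when (G1) fails.

**Lemma 2.** *Suppose that $t\le\tau$ and (G1) holds. Under $\bar{\mathbb E}_t$,*
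$$\|\langle v,x\rangle\|_{\rm se}\le C\sqrt{L/s}\,\|v\|\quad\text{for every }v.\tag{4}$$
*Moreover, $\bar{\mathbb E}_t\|\Pi x\|^{-6}\le C$ for every orthogonal projection $\Pi$ onto a subspace of $\ker A_H$ of dimension at least $s/2$.*

*Proof.* Say that a function has *size $c$* on a set if the function and its derivatives up to order four have norm $\lesssim c$ there.

*Step 1: the exact posterior.* Put $\Psi={\rm diag}(\psi_H)$ and $T=A_H^\top(A_HA_H^\top)^{-1}\Psi$. By (G1),
$$s\|T\|^2\le2L,\qquad\|sT^\top T-\Psi^2\|\lesssim\sqrt\eta.\tag{5}$$
If $\sigma\in\{\pm1\}^h$ collects the signs of $y_H$, then
$$x=T\sigma+\sqrt{1-\|T\sigma\|^2}\,\omega,$$
where $\omega$ is a unit vector in $\ker A_H$. The projection of a uniform unit vector onto an $h$-dimensional subspace has density proportional to $(1-\|\cdot\|^2)^{(s-h-2)/2}$. An open row contributes the density of $|\mathcal N(u_i,\nu_i)|$ at $\psi_i$. Relative to the uniform law of $(\sigma,\omega)$, the log posterior is therefore, up to a constant,
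$$\frac{s-h-2}2\log(1-\|T\sigma\|^2)+\sum_iF_i,\tag{6}$$
where
$$F_i=-\frac12\log\nu_i+\frac{\psi_i^2}2-\frac{\psi_i^2+u_i^2}{2\nu_i}+\log\cosh\frac{\psi_iu_i}{\nu_i}.$$
In this proof, sums over $i$ run over open rows with $r_i\ge1$.

As a function of the vector $(u_i,x_{R_i})$, $F_i$ is even, vanishes at zero, and has size $1$ on the ball of radius $1/2$. Its quadratic Taylor term is $\frac12(\psi_i^2-1)(u_i^2-\|x_{R_i}\|^2)$. These terms sum to $\frac12x^\top Mx$, and the remainder $G_i$ vanishes to fourth order.

*Step 2: a smooth surrogate.* Put
$$\Lambda_iv=r_i^{-1/2}\big(\langle\tilde a_i,v\rangle,\ v_{R_i}\big),\qquad c_i=(r_i/s)^2.$$
Then $\|\Lambda_i\|_F^2\le L+1$. The numbers $r_i/r$ lie in $[0,1]$ and sum to at most $r$. They thus form a convex combination of indicators of sets of size at most $r$, and (2) gives
$$\Big\|\sum_ic_i\Lambda_i^\top\Lambda_i\Big\|\le\frac{2r\eta^{1/3}s+r^2}{s^2}\le\eta,\qquad\sum_ic_i\le\frac{r^3}{s^2}\le\eta s.\tag{7}$$
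Fix a smooth $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The function
$$\Gamma_i(z)=G_i\big(\sqrt{r_i/s}\,z\big)\,\chi(\|z\|/L^3)$$
has size $c_i$ everywhere. If $x$ satisfies (G2), then $\Gamma_i(\sqrt s\Lambda_ix)=G_i(u_i,x_{R_i})$.

Fix also a smooth $\chi_1$ with values in $[0,4]$, supported in $[1/4,3]$, and with $\chi_1(a)=1/a$ on $[1/2,2]$. For $\zeta=(\sigma,g)\in[-3,3]^h\times\ker A_H$, define
$$\rho(\zeta/\sqrt s)=\sqrt{1-\|T\sigma\|^2}\,\chi_1(\|g\|/\sqrt s),\qquad\xi(\zeta)=\sqrt s\,T\sigma+\rho(\zeta/\sqrt s)\,g.$$
By (5), both $\rho$ and $\xi/\sqrt s$ have size $1$ as functions of $\zeta/\sqrt s$. Set
$$\Phi=\Phi_1+\Phi_2+\sum_i\Gamma_i(\Lambda_i\xi),$$
where
$$\Phi_1=\frac{s-h-2}2\log(1-\|T\sigma\|^2)+\frac12\|\Psi\sigma\|^2,\qquad\Phi_2=\frac{\xi^\top M\xi}{2s}.$$
The added term $\frac12\|\Psi\sigma\|^2$ is constant on $\{\pm1\}^h$. With $a=\|T\sigma\|^2$,
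$$\Phi_1=\tfrac{s-h-2}2\big(\log(1-a)+a\big)+\tfrac{h+2}2a+\tfrac12\sigma^\top(\Psi^2-sT^\top T)\sigma.$$
So $\Phi_1$ has size $\sqrt\eta\,r$ as a function of $\sigma/\sqrt r$. By (2), $\Phi_2$ has size $\eta^{1/3}s$ as a function of $\zeta/\sqrt s$. In particular, $\sup|\Phi|\lesssim\eta^{1/3}s$.

Let $\mu$ have density proportional to $e^\Phi$ with respect to a uniform $\sigma\in\{\pm1\}^h$ and a standard Gaussian $g\in\ker A_H$. This law is symmetric under $\zeta\mapsto-\zeta$. Let $\mathcal E$ be the event that $\|g\|/\sqrt s\in[1/2,2]$ and that $\xi/\sqrt s$ satisfies (G2). On $\mathcal E$, $\Phi$ agrees with (6) up to a constant, with $\omega=g/\|g\|$. Hence the law of $\xi/\sqrt s$ under $\mu(\cdot\mid\mathcal E)$ is exactly the law of $x$ under $\bar{\mathbb E}_t$.

*Step 3: the discrete Hessian is small.* Replace each coordinate of $g$, in an orthonormal basis, by a normalized sum of many independent signs. Then $\Phi$ becomes a function on a hypercube. Fix a vertex, with image $\zeta$. Flipping bit $j$ displaces $\zeta$ by a vector $\delta_j$, where $\|\delta_j\|\le2$ and $\sum_j\delta_j\delta_j^\top=4I_s$.

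Write $\Delta_jF=F(\cdot+\delta_j)-F$. Up to conjugation by a diagonal sign matrix, the Hessian of the multilinear extension of $\Phi$ has off-diagonal entries $\frac14\Delta_j\Delta_l\Phi(\zeta)$ and zero diagonal. It will be shown that, for every unit vector $v$,
$$\mathcal D(\Phi):=\Big|\sum_{j\ne l}v_jv_l\Delta_j\Delta_l\Phi(\zeta)\Big|\lesssim\eta^{1/3}.\tag{8}$$

For a linear map $D$, put
$$\mathsf N(D)=(1+\|D\|_F^2)\Big(\Big\|D\sum_jv_j\delta_j\Big\|^2+\sum_jv_j^2\|D\delta_j\|^2\Big)\le8(1+\|D\|_F^2)\|D\|^2.$$
Suppose that $F(\zeta+\delta)=\Gamma(D_1\delta,\dots,D_4\delta)$, and that $\Gamma$ has size $c$ at the images of all points $a\delta_j+a'\delta_l$ with $a,a'\in[0,1]$. Then
$$\mathcal D(F)\lesssim c\,\big(\mathsf N(D_1)+\dots+\mathsf N(D_4)\big).\tag{9}$$

To see this, put $b_j=(D_1\delta_j,\dots,D_4\delta_j)$ and apply the identity
$$\Gamma(z+b_j)-\Gamma(z)=\partial_{b_j}\Gamma(z)+\int_0^1(1-a)\,\partial_{b_j}^2\Gamma(z+ab_j)\,da$$
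in both indices. The double sum including $j=l$ is then
$$\lesssim c\Big(\Big\|\sum_jv_jb_j\Big\|+\sum_j|v_j|\|b_j\|^2\Big)^2,$$
and its diagonal is $\lesssim c\sum_jv_j^2\|b_j\|^2$. Finally, Cauchy–Schwarz gives $(\sum_j|v_j|\|D\delta_j\|^2)^2\le4\|D\|_F^2\sum_jv_j^2\|D\delta_j\|^2$ for each map $D$. This proves (9).

Write $\delta=(\delta_\sigma,\delta_g)$. Using (9) with the single map $\delta\mapsto\delta_\sigma/\sqrt r$ gives $\mathcal D(\Phi_1)\lesssim\sqrt\eta$. Using it with $\delta\mapsto\delta/\sqrt s$ gives $\mathcal D(\Phi_2)\lesssim\eta^{1/3}$.

For the remaining terms, suppose first that $\|g\|\le4\sqrt s$. Put $\gamma_i=1+\|\Lambda_ig\|\lesssim\sqrt s$. Expand $\rho(\zeta/\sqrt s+z)=\rho_0+\langle\rho_1,z\rangle+\tilde\rho(z)$, where $\tilde\rho$ vanishes to second order. Introduce four linear functions of $\delta$:
$$z_1=\sqrt s\,\Lambda_iT\delta_\sigma,\qquad z_2=\Lambda_i\delta_g,\qquad z_3=\frac{\gamma_i\langle\rho_1,\delta\rangle}{\sqrt s},\qquad z_4=\sqrt{\frac{\gamma_i}s}\,\delta.$$
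Each has norm $\lesssim1$ when $\|\delta\|\le4$, and
$$\Lambda_i\xi(\zeta+\delta)-\Lambda_i\xi(\zeta)=z_1+\rho_0z_2+\Big(z_3+\gamma_i\tilde\rho\big(z_4/\sqrt{\gamma_i}\big)\Big)\frac{\Lambda_ig+z_2}{\gamma_i}.$$
The right side has size $1$ in $(z_1,\dots,z_4)$, because $\gamma_i\ge1$ and $\tilde\rho$ vanishes to second order. So (9) applies to $\Gamma_i(\Lambda_i\xi)$ with $c=c_i$.

The first two maps are $\Lambda_i$ composed with maps of norm $\lesssim1$ that do not depend on $i$. The last two have $\mathsf N\lesssim\gamma_i^2/s$. By (7),
$$\sum_i\mathcal D\big(\Gamma_i(\Lambda_i\xi)\big)\lesssim\Big\|\sum_ic_i\Lambda_i^\top\Lambda_i\Big\|+\frac1s\sum_ic_i\big(1+\|\Lambda_ig\|^2\big)\lesssim\eta.$$
If $\|g\|>4\sqrt s$, then $\rho$ vanishes at all the points involved. Only $z_1$ is needed, and the same bound holds. This proves (8).

*Step 4: concentration.* By (8) and Lemma 5, the discretized law satisfies ${\rm Var}\,F\le C\sum_j\mathbb E(\Delta_jF)^2$. The standard argument of [21] now applies. For a unit $v$ and $|\lambda|\le1$, let $Z(\lambda)=\mathbb Ee^{\lambda\langle v,\zeta\rangle}$. Taking $F=e^{\lambda\langle v,\zeta\rangle/2}$ gives
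$$(1-C\lambda^2)Z(\lambda)\le Z(\lambda/2)^2.$$
Since $\mathbb E\zeta=0$, iteration yields $\|\langle v,\zeta\rangle\|_{\rm se}\le C$. As $\Phi$ is bounded and continuous, the central limit theorem and Fatou's lemma transfer this bound to $\mu$.

Now $|\langle v,\xi\rangle|\le\sqrt s\,|\langle T^\top v,\sigma\rangle|+4|\langle v,g\rangle|$. Hence $\|\langle v,\xi\rangle\|_{\rm se}\le C\sqrt L\|v\|$ under $\mu$. Each of the at most $s+r^2$ constraints in (G2) therefore fails with probability at most $2e^{-L^2/C}$. The constraint on $\|g\|$ fails with probability at most $2e^{2\sup|\Phi|-s/C}$. Thus $\mu(\mathcal E)\ge1/2$, and conditioning on $\mathcal E$ proves (4).

It also follows that the conditional law of $(\sigma,\omega)$ has density at most $2e^{2\sup|\Phi|}\le e^s$ with respect to the uniform law. Put $\ell=\lfloor s/8\rfloor$. For uniform $\omega$, the beta distribution gives
$$\mathbb E\|\Pi\omega\|^{-2\ell}=\prod_{j=1}^\ell\frac{s-h-2j}{{\rm rank}\,\Pi-2j}\le4^\ell.$$
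Since $\|\Pi x\|^2\ge\|\Pi\omega\|^2/2$, one obtains $\bar{\mathbb E}_t\|\Pi x\|^{-6}\le(e^s8^\ell)^{3/\ell}\le C$. ∎

#### 3) The answers look like noise

**Lemma 3.** *The total variation distance between $\mathbb P$ and $\mathbb P_0$ on $\mathcal F_\tau$ is $\lesssim\sqrt\eta$.*

*Proof.* Let $\mathsf h_t^2=\int(\sqrt{p_t}-\sqrt{\varphi_t})^2$, where $p_t$ and $\varphi_t$ are the conditional densities of answer $t$ under $\mathbb P$ and $\mathbb P_0$, with respect to a common measure. The goal is to prove
$$\Sigma:=\mathbb E\sum_{t\le\tau}\mathsf h_t^2\lesssim\eta.\tag{10}$$

*One step.* Suppose that step $t$ reveals the set $J$ in row $i$. Put $v=x_J/\sqrt{\nu_i}$ and $\theta=f_i\sqrt{\nu_i}$. By (1), the answer has law $\mathcal N(\theta v,I-vv^\top)$ given $x$, $y$, and the past. Let $\bar p$ be the mixture of these laws under $\bar{\mathbb E}_{t-1}$. By convexity,
$$\mathsf h_t^2\le\chi^2(\bar p\,\|\,\varphi_t)+2\,\mathbb P(\mathcal G_{t-1}^c\mid\mathcal F_{t-1}),$$
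where the first term is omitted if (G1) fails.

Let primes denote an independent draw from the same conditional law, and put $q=\langle v,v'\rangle$. By Lemma 6,
$$\begin{aligned}\chi^2(\bar p\,\|\,\varphi_t)&\le\bar{\mathbb E}_{t-1}\frac{e^{q\theta\theta'}}{\sqrt{1-q^2}}-1\\&\le\big\|\bar{\mathbb E}_{t-1}[f_ix_J]\big\|^2+\bar{\mathbb E}_{t-1}\Big[q^2e^{|q\theta\theta'|}\Big((\theta\theta')^2+\frac1{1-q^2}\Big)\Big].\end{aligned}$$
When a row is completed, $\|v\|=1$. The final bound then follows by shrinking $v$ by a factor tending to one and using lower semicontinuity of $\chi^2$.

Here $|\theta|,|\theta'|\lesssim1$. By (4) and (G2), $\|q\|_{\rm se}\lesssim\sqrt{|J|}/s$. For a single entry, $|q|\le1/2$. For a completion, $1-q^2$ is the squared distance from $v$ to the line through $v'$. It is therefore at least $\|\Pi x\|^2$, where $\Pi$ projects onto the vectors of $\ker A_H$ that vanish on $R_i$ and are orthogonal to $x'$. Lemma 2 and Hölder's inequality with three equal exponents give
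$$\chi^2(\bar p\,\|\,\varphi_t)\lesssim\big\|\bar{\mathbb E}_{t-1}[f_ix_J]\big\|^2+|J|/s^2.\tag{11}$$

The sizes $|J|$ sum to at most $r^2+rs$, so the last terms contribute $\lesssim\eta$. By (4) and Cauchy–Schwarz, every scalar variable $F$ satisfies
$$\|\bar{\mathbb E}_t[Fx]\|^2\lesssim\bar{\mathbb E}_tF^2/s.\tag{12}$$
Hence the first terms of (11) contribute $\lesssim r/s\lesssim\eta$ over all completions.

*Single entries.* Applying (12) at each step would lose too much. Instead, all predictions are moved to the final time. If step $t$ reveals the single entry $(i,j)$, let $Z_t=f_ix_j\mathbf 1_{\mathcal G_{t-1}}$, with $f_i$ taken just before that step. Otherwise let $Z_t=0$. Then $|Z_t|\le1$, and Jensen's inequality gives
$$\mathbb E\big(\mathbb E[Z_t\mid\mathcal F_{t-1}]\big)^2\le\mathbb E\big(\mathbb E[Z_t\mid\mathcal F_\tau]\big)^2.$$
By Lemma 1, replacing the conditional expectations by $\bar{\mathbb E}_{t-1}$ and $\bar{\mathbb E}_\tau$ costs at most $8n^{-10}$ per step. It remains to bound
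$$\sum_i\sum_{\ell=0}^{r_i-1}\big(\bar{\mathbb E}_\tau[f_{i,\ell}\,x_{j(i,\ell)}]\big)^2,\tag{13}$$
where $j(i,\ell)$ is the $(\ell+1)$th position read in row $i$. These positions are distinct within each row.

Split $f_{i,\ell}=y_i+(f_{i,\ell}-f_{i,0})$. For an open row, the conditional mean of $y_i$ given $x$ and $\mathcal F_\tau$ is $\psi_i\tanh(\psi_iu_i/\nu_i)$, whose magnitude is $\lesssim\sqrt{r_i/s}$. By (12), the terms with $y_i$ contribute $\lesssim r_i/s^2$ for an open row and $\lesssim1/s$ for a complete row.

For $a<b\le r_i$, (4) and (G2) give
$$\bar{\mathbb E}_\tau(f_{i,b}-f_{i,a})^2\lesssim\bar{\mathbb E}_\tau\big[(u_{i,b}-u_{i,a})^2+(\nu_{i,b}-\nu_{i,a})^2\big]\lesssim(b-a)/s.$$
As in the Rademacher–Menshov inequality, write $f_{i,\ell}-f_{i,0}$ as a sum of at most $\log_22r$ increments over dyadic intervals. Apply Cauchy–Schwarz, and then apply (12) once to each interval. The dyadic intervals in $[0,r_i]$ have total length at most $r_i\log_22r$, so these terms contribute $\lesssim r_i/s^2$. Thus (13) is $\lesssim r^2/s^2+h/s\lesssim\eta$, which proves (10).

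*Total variation.* Let $X_t=\sqrt{\varphi_t/p_t}-1$, evaluated at answer $t$. Under $\mathbb P$, its conditional mean is $-\mathsf h_t^2/2$ and its conditional second moment is at most $\mathsf h_t^2$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\Big(1-\prod_t(1+X_t)^2\Big)_+\le2\Big|\sum_tX_t\Big|+4\sum_tX_t^2.$$
The vector $\psi$ has the same law in both experiments, so the mean of the left side is the total variation distance. It is at most $2\sqrt\Sigma+5\Sigma\lesssim\sqrt\eta$. ∎

#### 4) Hiding the support

Return to the setting of Theorem 1, with $C$ so large that the budget is at most $\eta^3s^2/p$. In the null experiment, answer the queries to columns in $S$ from an independent copy. Everything the algorithm sees is then independent of $(S,x)$. Consequently, it makes at most $\eta^3s^2$ queries in $S$ on average, and
$$\mathbb P_0(\hat\jmath\in S)\le p,\qquad\mathbb E_0\|\hat z_S\|^2\le p,\qquad\mathbb E_0\langle\hat z,x\rangle^2\le p/s.$$

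If $\eta s<1$, the null run avoids $S$ with probability at least $1-\eta$. It then coincides with the real run, and both claims follow.

If $\eta s\ge1$, condition on $S$, the other columns, and the private randomness. Cut the run off if it attempts more than $r^2$ queries in $S$, and abort it according to (2). By Markov's inequality and Lemma 1, the null run ends normally with probability at least $1-2\eta$.

By Lemma 3, the real run therefore ends normally with $\hat\jmath\notin S$ with probability at least $0.99-p$. Likewise, it ends normally with $\|\hat z_S\|^2\le25p$ with probability at least $0.95$. Given such a transcript and $\mathcal G_\tau$, (4) yields $\langle\hat z,x\rangle^2\le CLp/s$ with probability at least $0.99$. Since $\mathbb P(\mathcal G_\tau^c)\le n^{-10}$, the theorem follows. ∎

### B. Proof of Theorem 2

By homogeneity, assume $\|x\|=1$. For independent standard Gaussians $g,g'$,
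$$\mathbb E\big[{\rm sgn}(|g|-|g'|)\,g^2\big]=\tfrac12\mathbb E|g^2-g'^2|=2/\pi.$$
The weights have mean zero, so $\mathbb EY(\epsilon)=xx^\top$. Fix a unit $z$ and $\epsilon\le1$. Bernstein's inequality and a net of the sphere in $\mathbb R^B$ show that, except with probability $(\varepsilon/n)^{10}$, the matrix $Y=Y(\epsilon)$ satisfies, for all $b$,
$$\|Y_{bb}-x_bx_b^\top\|\le\epsilon,\qquad\|(Yz)_b-\langle x,z\rangle x_b\|\le\epsilon,\qquad|z^\top Yz-\langle x,z\rangle^2|\le\epsilon.$$
Every step uses fresh rows, so these bounds may be assumed throughout.

*Seeding.* Some level $V_t$ carries energy at least $1/K$. Its sorted block energies $E_1\ge E_2\ge\cdots$ sum to at most $\sum_{d\le t}dE_d$, with $d$ dyadic. For some $d$, the set $W$ therefore contains $d$ blocks of energy at least $e=1/(dK^2)$. Call them *large*, and consider this $d$. By Chernoff's bound, the sample at stage $j$ contains at least $j$ large blocks, except with probability $n^{-10}$.

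For symmetric $Y$, the ratios $\|Y^{\ell+1}g\|/\|Y^\ell g\|$ are nondecreasing. A Gaussian start has normalized overlap at least $n^{-12}$ with a dominant eigenvector, except with probability $n^{-11}$. Each power iteration thus ends with $\|Y_{bb}z\|\ge0.9\|Y_{bb}\|$. If $E_*\ge e$ is the largest sampled energy, the selected $z$ obeys
$$\sqrt{E_*}\,|\langle x,z\rangle|\ge0.9(E_*-e/20)-e/20\ge0.8E_*.$$
Hence $\langle x,z\rangle^2\ge e/2$.

*Growth.* Suppose that $\alpha=\langle x,z\rangle$ satisfies $\alpha^2\ge je/4$ on entering stage $j$. Every large block has $|\alpha|\|x_b\|\ge5\epsilon$, so it is kept if sampled. Every kept block has $|\alpha|\|x_b\|\ge2\epsilon$, so it is active and has relative error at most $1/2$.

The new vector thus makes an angle of at most $30^\circ$ with the restriction of $\alpha x$ to the kept blocks. Its squared correlation with $x$ is at least $3je/4$. By induction, the final squared correlation is at least $1/(2K^2)$. Step 2 therefore selects a vector with $|\alpha|\ge1/(2K)$, and all of its blocks are active.

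*Thresholding.* Let $x'$ be a multiple of $x$. On each level, $\|\mathcal H(v)-x'\|\le2\|(v-x')_\Omega\|$, where $\Omega$ is the union of the two supports and has at most $4t$ blocks. Hence, if $v=x'+w+w'$ with $\|w'_b\|\le c\,\epsilon_t$ on $V_t$, then
$$\|\mathcal H(v)-x'\|\le2\|w\|+4cc_0/K.\tag{14}$$
In Step 3 this gives $\|\mathcal H(v)-\alpha x\|\le8c_0|\alpha|$. Also $|\hat r-1|\le c_0$ by Bernstein's inequality. After changing the sign of $x$ if necessary, $\|z^0-x\|\le17c_0$.

*Refinement.* Write $\delta=z-x$. The weight in $\phi_i(x)$ equals $5/8$. Treating the cases $|a_i^\top\delta|\le\psi_i/2$ and $|a_i^\top\delta|>\psi_i/2$ separately gives
$$|\phi_i(z)|\le|a_i^\top\delta|,\qquad\big|\phi_i(z)-\tfrac58a_i^\top\delta\big|\le4|a_i^\top\delta|\min\{1,|a_i^\top\delta|/\psi_i\}.$$
Use $\min\{1,a\}\le a^{1/16}$ and Hölder's inequality to obtain
$$\big\|\mathbb E[\phi_i(z)a_i]-\tfrac58\delta\big\|\le C\|\delta\|^{17/16}.$$
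By Bernstein's inequality, the sampled gradient is within $\epsilon_t\|\delta\|$ of its mean on every block of $V_t$, except with probability $(\varepsilon/n)^{10}$. For $\|\delta\|\le17c_0$ and small $c_0$, (14) bounds the next error by
$$\big(\tfrac34+C\|\delta\|^{1/16}+4c_0\big)\|\delta\|\le0.8\|\delta\|.$$
A union bound over all steps gives the stated accuracy and probability.

*Cost.* Since $|W|\le2\kappa/d$ and $d^2\le4\kappa$, stage $j$ reads $\tilde O(j\kappa/d^2)$ blocks in each of $\tilde O(Bd^2/j)$ rows. This count includes the support of $z$, and it amounts to $\tilde O(\kappa B^2)$ entries. Step 2 costs less.

In Steps 3 and 4, level $t$ uses $\tilde O(tB)$ rows. In each it reads the at most $\kappa/t$ blocks of $V_t$ and the at most $4k$ blocks of the current vector. Since $k^2\le4\kappa$, this is again $\tilde O(\kappa B^2)$ entries.

Each entry enters $\tilde O(1)$ operations, there are $\tilde O(1)$ stages, and no stage uses more than $\tilde O(k^2B)$ rows. ∎

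## V. Concluding Remarks

For real Gaussian phase retrieval under any family of block supports, naming one active block and recovering the whole signal have the same cost $\kappa B^2$, up to logarithmic factors. The lower bound is unconditional, and a subsampled form of CRAF attains it. At a fixed number $kB$ of nonzero entries, longer blocks reduce the number of measurements that this solver needs, but they do not reduce the number of entries that any solver must read.

The logarithmic exponents and constants have not been optimized, and no claim is made about performance at moderate dimensions. Reads made while preprocessing $A$ are counted, so the lower bound does not address the amortized cost of decoding many signals with one matrix.

## Appendix: Supporting Lemmas

**Lemma 4** (matrix Freedman inequality [20]). *Let $Y_t$ be a martingale of symmetric $s\times s$ matrices with $Y_0=0$. Suppose that its increments have norm at most $R$ and its predictable quadratic variation has norm at most $V$. Then*
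$$\mathbb P\big(\sup_t\|Y_t\|\ge a\big)\le2s\exp\Big(-\frac{a^2}{2V+2Ra/3}\Big).$$

The next statement is part 1 of [19, Theorem 2], written as a Poincaré inequality.

**Lemma 5.** *There are absolute constants $c,C>0$ with the following property. If the multilinear extension of a function $\Phi$ on $\{\pm1\}^d$ has Hessian of norm at most $c$ at every vertex, then under the law proportional to $e^\Phi$, every $F$ satisfies*
$${\rm Var}\,F\le C\sum_{j=1}^d\mathbb E\big(F(\sigma^{(j)})-F(\sigma)\big)^2,$$
*where $\sigma^{(j)}$ is $\sigma$ with bit $j$ flipped.*

The last lemma is a form of Mehler's classical formula.

**Lemma 6.** *For $\|v\|<1$, let $\ell_{\theta,v}$ be the density of $\mathcal N(\theta v,I-vv^\top)$ relative to $\mathcal N(0,I)$. With $q=\langle v,v'\rangle$ and expectation under $\mathcal N(0,I)$,*
$$\mathbb E[\ell_{\theta,v}\ell_{\theta',v'}]=\frac1{\sqrt{1-q^2}}\exp\frac{2q\theta\theta'-q^2(\theta^2+\theta'^2)}{2(1-q^2)}\le\frac{e^{q\theta\theta'}}{\sqrt{1-q^2}}.$$

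*Proof.* With orthonormal Hermite polynomials $h_d$, Mehler's formula gives $\ell_{\theta,v}(a)=\sum_d\|v\|^dh_d(\theta)h_d(\langle a,v\rangle/\|v\|)$. The expectation is therefore $\sum_dq^dh_d(\theta)h_d(\theta')$, which the same formula sums. The inequality follows from $2q\theta\theta'\le\theta^2+\theta'^2$. ∎

## References

[1] L. Zhang, G. Wang, G. B. Giannakis, and J. Chen, "Compressive phase retrieval via reweighted amplitude flow," arXiv:1712.02426.

[2] G. Wang, L. Zhang, G. B. Giannakis, M. Akçakaya, and J. Chen, "Sparse phase retrieval via truncated amplitude flow," arXiv:1611.07641.

[3] G. Jagatap and C. Hegde, "Sample-efficient algorithms for recovering structured signals from magnitude-only measurements," arXiv:1705.06412.

[4] T. T. Cai, X. Li, and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

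[5] J.-F. Cai, J. Li, and J. You, "Provable sample-efficient sparse phase retrieval initialized by truncated power method," arXiv:2210.14628.

[6] M. Xu and Y. C. Eldar, "Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization," arXiv:2606.21504.

[7] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[8] R. Pedarsani, D. Yin, K. Lee, and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," *IEEE Trans. Inf. Theory*, 2017.

[9] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[10] Y. Chen, A. Gilyén, and R. de Wolf, "A quantum speed-up for approximating the top eigenvectors of a matrix," arXiv:2405.14765.

[11] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv:2505.10882.

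[12] N. Menand and E. Waingarten, "Locally approximating the top eigenvector of bounded entry matrices," arXiv:2607.08556.

[13] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

[14] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Efficient learning with partially observed attributes," *J. Mach. Learn. Res.*, 2011.

[15] M. Z. Rácz and B. Schiffer, "Finding a planted clique by adaptive probing," *ALEA*, 2020.

[16] J. Mardia, H. Asi, and K. A. Chandrasekher, "Finding planted cliques in sublinear time," arXiv preprint, 2020.

[17] Y. Mroueh and L. Rosasco, "Quantization and greed are good: One bit phase retrieval, robustness and greedy refinements," arXiv preprint, 2013.

[18] M. Xu, J. Wang, and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191.

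[19] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Universality of spectral independence with applications to fast mixing in spin glasses," arXiv:2307.10466.

[20] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[21] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, 1994.
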